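# THE OPTIMAL NUMBER OF EXCHANGES FOR SPLIT EQUALITY PROBLEMS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast two agents can solve a consistent split equality variational inequality and fixed point problem whose coupling space has large finite dimension $d$. Local computation is free, and messages are arbitrary strings of $b$ bits. Suppose that some solution satisfies $\|Ax^*\|\le1$. The best residual $\|Ax-By\|$ that can be guaranteed after $N$ simultaneous exchanges tends to exactly $1/(N+1)$ as $d\to\infty$, provided that $b/d\to\infty$ and $\log b=o(d)$. The lower bound holds for all randomized protocols, and it has order $1/N$ once $d\gtrsim N^3\log(Nb)$. In the same limit, the optimal linear rate for minimizing a sum of two smooth strongly convex functions of condition number $\kappa$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per exchange. A condition on the dimension is necessary, because $O(\sqrt d\log(d/\varepsilon))$ exchanges of polynomial length always give residual $\varepsilon$.

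**Keywords:** split equality problem; variational inequality; demicontractive mapping; simultaneous iterative method; round complexity.

**2020 AMS Subject Classification:** 47J25, 47H09, 90C25, 68Q11.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $H_3=\mathbb R^d$, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Let $C\subset H_1$ be closed and convex, and let $f:C\to H_1$ be monotone and Lipschitz continuous. Let $\{T_i\}_{i\ge1}$ be multi-valued demicontractive mappings on $H_1$, with $T_ip=\{p\}$ at every common fixed point $p$. Put
$$\Gamma_1=\{x\in C:\langle f(x),x'-x\rangle\ge0\ \ \forall x'\in C\}\cap\bigcap_i\operatorname{Fix}(T_i).$$
Define $\Gamma_2\subset H_2$ in the same way from data $Q,g,\{S_i\}$. Extending the problem of Moudafi and Al-Shemas [15], Kazmi, Furkan and Ali [12] considered the problem
$$\text{find }x^*\in\Gamma_1,\ y^*\in\Gamma_2\ \text{ with }\ Ax^*=By^*.\tag{1}$$

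Their simultaneous extragradient method can be run by two agents. Each agent works on its own data, and the two interact only through vectors of $H_3$ and scalars. The Fejér estimates used for such methods bound the best of the first $N$ residuals by $O(N^{-1/2})$. We ask what the best possible method achieves with $N$ exchanges.

**Definition 1.1.** Agent 1 knows $(A,C,f,\{T_i\})$ and agent 2 knows $(B,Q,g,\{S_i\})$. An *$(N,b)$-protocol* has $N$ rounds, in each of which the agents simultaneously send each other $b$ bits. A message is an arbitrary function of the sender's data, the earlier messages and a shared random string. At the end, agent 1 outputs $x\in\Gamma_1$ and agent 2 outputs $y\in\Gamma_2$. We put
$$e(N,d,b)=\inf_{\text{protocols}}\ \sup_{\text{data}}\ \mathbb E\|Ax-By\|,$$
where the supremum is over all data for which (1) has a solution with $\|Ax^*\|\le1$.

Thus the agents may solve local subproblems exactly. If $b$ is large, they may also exchange Hessians, higher derivatives or large bundles of cuts.

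The closest earlier work is that of Arjevani and Shamir [2]. They obtained lower bounds of optimal order on the number of rounds in distributed convex minimization. Their multi-round bounds assume that new points are formed from old points and local derivatives by specified linear operations. Their hard quadratic functions can be described in one message of polynomial length, so those examples cannot give a bound for arbitrary protocols.

Bounds without structural assumptions are known for the total number of bits [1, 8, 19, 20]. These do not limit the number of rounds when long messages are allowed. Trade-offs between rounds and bits are known for exact problems in the plane [3, 11]. For the different model of parallel oracle queries, see Nemirovski [16].

Our main result, Theorem 4.2 together with Theorem 4.1, gives
$$\lim_{d\to\infty}e(N,d,b_d)=\frac1{N+1}\qquad\text{whenever } b_d/d\to\infty\text{ and }\log b_d=o(d).\tag{2}$$
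The limit is attained by a reflection method that sends one vector per round. For fixed $N$, improving its guarantee by any fixed percentage requires messages of length exponential in $d$.

In high dimension and for two agents, the same construction removes the structural assumption of [2] for Lipschitz, smooth and smooth strongly convex functions. In the last case it identifies the exact linear rate (Theorem 4.3). Theorem 4.4 shows that a dimension condition is needed. Theorem 4.5 treats $n\ge(C_0d)^{24}$ rational linear constraints with messages of $n^{3/4}$ bits. There the number of rounds is $\Theta(d)$ for exact solutions. For solving two-sided constraints within a factor of two, it is $d^{1/3}$ up to a factor $O(\log^{1/3}n)$.

The lower bounds hide a chain of linear inequalities among many decoys. Every decoy holds at the solution, and an agent cannot tell which of its inequalities matters until it learns the preceding link. This is a convex encoding of pointer chasing, for which we adapt the argument of Nisan and Wigderson [18]. The upper bounds adapt classical algorithms, credited where they are used.

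## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $P_K$ for the metric projection onto $K$, and $[M]=\{1,\dots,M\}$. The symbols $c_0,C_0$ denote positive absolute constants. A mapping $T$ is demicontractive if, for some $\theta<1$,
$$D(Tx,Tp)^2\le\|x-p\|^2+\theta\operatorname{dist}(x,Tx)^2\qquad\text{for all }x\text{ and all }p\in\operatorname{Fix}(T),$$
where $D$ is the Hausdorff metric.

**Lemma 2.1.** *The sets $K_1=\overline{A\Gamma_1}$ and $K_2=\overline{B\Gamma_2}$ are closed and convex.*

**Proof.** The solution set of a continuous monotone variational inequality is convex, by Minty's lemma. Let $z$ be a convex combination of common fixed points $p,q$, and let $w\in T_iz$. Then $\|w-p\|^2\le\|z-p\|^2+\theta\|z-w\|^2$, and likewise for $q$. The same convex combination of these inequalities gives $\|w-z\|^2\le\theta\|w-z\|^2$, so $w=z$. Hence $\Gamma_1$ is convex, and so is $\Gamma_2$. ∎

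**Lemma 2.2.** *Let $M\ge2$, $\gamma>0$ and $m\ge6\gamma^{-2}\ln M$. There are $v_1,\dots,v_M\in\{\pm m^{-1/2}\}^m$ with $|\langle v_a,v_{a'}\rangle|\le\gamma$ for $a\ne a'$, and*
$$\Big\|\frac1M\sum_av_a\Big\|\le\frac2{\sqrt M}.\tag{3}$$

**Proof.** Choose the signs independently. By Hoeffding's inequality, the first property fails with probability at most $M^2e^{-m\gamma^2/2}\le1/2$. By Markov's inequality, (3) fails with probability at most $1/4$. ∎

**Definition 2.1.** A *random chain with $k$ levels* consists of a uniform $a_1\in[M]$ and uniform permutations $\pi_2,\dots,\pi_k$ of $[M]$, all independent. Put $a_t=\pi_t(a_{t-1})$. Agent 1 *owns* the odd levels and receives $a_1,\pi_3,\pi_5,\dots$. Agent 2 owns the even levels and receives $\pi_2,\pi_4,\dots$.

**Lemma 2.3.** *Let $0<\delta\le1$, let $v_1,\dots,v_M$ be unit vectors satisfying (3), and suppose that*
$$M\ge(4k/\delta)^4\,k\,(2b+\ln M).\tag{4}$$
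*Run any protocol with $b$-bit messages on a random chain, and let $t\le k$. If $Y\in\mathbb B$ is computed after $t-1$ rounds by the agent that does not own level $t$, then*
$$\mathbb E\langle Y,v_{a_t}\rangle\le\delta.$$

**Proof.** Fix the shared random string. Let $\mathcal H_j$ consist of $a_1,\dots,a_j$ and the messages of the first $j$ rounds. Given $\mathcal H_j$, passing to $\mathcal H_{j+1}$ reveals one function of each agent's input. By induction, the two inputs are independent given $\mathcal H_j$.

Let $\tau_j$ be the expected total variation distance between the law of $a_{j+1}$ given $\mathcal H_j$ and the uniform law. Then $\tau_0=0$. Suppose that $j+2\le k$, and write $\pi=\pi_{j+2}$. Let $W$ consist of $\mathcal H_j$ and the message sent by the owner of $\pi$ in round $j+1$. Let $\sigma(a,W)$ be the distance from uniform of the law of $\pi(a)$ given $W$.

By conditional independence, $\pi$ has the same law given $\mathcal H_{j+1}$ as given $W$. Likewise, $a_{j+1}$ has the same law given $W$ as given $\mathcal H_j$. Pinsker's and Jensen's inequalities therefore give
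$$\tau_{j+1}=\mathbb E\,\sigma(a_{j+1},W)\le\tau_j+\frac1M\sum_a\mathbb E\,\sigma(a,W)\le\tau_j+\Big(\frac1{2M}\sum_aI(\pi(a);W)\Big)^{1/2},$$
where $I$ is mutual information in nats.

The entropy of $W$ is at most $J=k(2b+\ln M)$. Put $s=\lceil\sqrt{JM}\rceil$, which is at most $M/2$ by (4). For $S\subset[M]$ of size $s$, the entropy of $\pi|_S$ is at least $s\ln(M-s)$. Subadditivity of conditional entropy gives
$$\sum_{a\in S}I(\pi(a);W)\le s\ln M-s\ln(M-s)+J\le 2s^2/M+J.$$
Averaging over $S$, we get
$$\frac1M\sum_aI(\pi(a);W)\le\frac{2s}M+\frac Js\le5\sqrt{J/M}\le5\Big(\frac\delta{4k}\Big)^2.$$
Thus $\tau_j\le0.4\delta$ for all $j<k$. Finally, $Y$ and $a_t$ are independent given $\mathcal H_{t-1}$, so
$$\mathbb E\langle Y,v_{a_t}\rangle\le\mathbb E\big\|\mathbb E[v_{a_t}\mid\mathcal H_{t-1}]\big\|\le2/\sqrt M+2\tau_{t-1}\le\delta.\qquad∎$$

**Remark 2.1.** Put $\Lambda=4kb/\delta\ge4$ and $M=\lceil\Lambda^6\rceil$. Then $\ln M\le7\ln\Lambda\le\frac52\Lambda$, so $k(2b+\ln M)\le\Lambda^2$. Hence (4) holds.

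We also use the following published results.

**Lemma 2.4.**

(i) [9] *If $h$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, then $2\operatorname{prox}_{h/\sqrt\kappa}-I$ is Lipschitz with constant $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

(ii) [4] *For a convex body $K$, the function $u\mapsto\ln\int_Ke^{\langle u,x\rangle}dx$ is standard self-concordant.*

(iii) [17, Chapter 5] *Let $G$ be standard self-concordant on $\mathbb R^d$ with positive definite Hessian. Let $\|\cdot\|_u$ be the norm defined by $\nabla^2G(u)$, with dual norm $\|\cdot\|_u^*$. If $s=\|h\|_u\le1/2$, then*
$$G(u+h)\le G(u)+\langle\nabla G(u),h\rangle+s^2,$$
$$\|\nabla G(u+h)-\nabla G(u)-\nabla^2G(u)h\|^*_{u+h}\le s^2/(1-s)^2.$$

(iv) [10] *Among at most $n$ half-spaces or slabs in $\mathbb R^d$, one can select $O(d\sqrt n\log n)$ so that every point lying in the selected ones violates at most $\sqrt n$ of the others.*

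(v) [13] *For finitely many $g_j\in\mathbb R^d$ there are weights $\omega_j\ge0$, at most $d^2$ of them nonzero, with $\sum\omega_j\le d$ and $\langle g_i,h\rangle^2\le\sum_j\omega_j\langle g_j,h\rangle^2$ for all $i$ and $h$.*

## 3. Simultaneous Reflection Algorithm

The following scheme runs two Peaceman–Rachford sequences [14] in opposite orders and averages their projections.

**Algorithm 3.1.** Fix $N$ and $\eta\ge0$, and put $z_0=w_0=0$. For $j=0,\dots,N$, compute
$$\begin{aligned}\text{agent 1:}\quad&p_j=P_{K_1}z_j,&w_{j+1}&=2p_j-z_j;\\ \text{agent 2:}\quad&q_j=P_{K_2}w_j,&z_{j+1}&=2q_j-w_j.\end{aligned}\tag{5}$$
For $j<N$, round $w_{j+1}$ and $z_{j+1}$ with error at most $\eta$ and exchange them. Return
$$\bar p=\frac1{N+1}\sum_{j=0}^Np_j\in K_1,\qquad\bar q=\frac1{N+1}\sum_{j=0}^Nq_j\in K_2.$$

**Remark 3.1.** The algorithm uses no operator norm, Lipschitz constant or demicontractivity constant. Each projection is a convex problem involving only one agent's data, and Definition 1.1 does not charge for it.

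## 4. Main results

**Theorem 4.1.** *If $N\ge1$, $0<\delta\le1$ and $b\ge d\log_2(28N/\delta)$, then $e(N,d,b)\le(1+\delta)/(N+1)$.*

**Proof.** Run Algorithm 3.1 with $\eta=\delta/(4N)$. The reflections $2P_{K_i}-I$ are nonexpansive and fix $c=Ax^*$. Hence all $z_j,w_j$ lie within $1+N\eta$ of $c$, and so in $3\mathbb B$. This ball has an $\eta$-net with at most $(7/\eta)^d\le2^b$ points.

Apart from rounding, (5) gives $w_{j+1}-z_{j+1}=w_j-z_j+2(p_j-q_j)$. Summing over $j$, we obtain
$$2(N+1)\|\bar p-\bar q\|\le\|w_{N+1}-z_{N+1}\|+2N\eta\le2+\delta.$$
The agents output $x\in\Gamma_1$ and $y\in\Gamma_2$ whose images are within $\delta/(4N+4)$ of $\bar p$ and $\bar q$. ∎

We now prove the matching lower bound.

**Theorem 4.2.** *Let $N\ge0$, $b\ge1$, $0<\delta<1$ and $\ell=\ln(4(N+1)b/\delta)$. If $d\ge336(N+1)\ell$, then*
$$e(N,d,b)\ \ge\ \frac{1-\delta}{N+1}\exp\left(-28\sqrt{\frac{(N+1)^3\ell}{d}}\right).\tag{6}$$
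*The bound holds already when $A=B=I$ and $\Gamma_1,\Gamma_2$ are polyhedra.*

**Proof.** Put $k=N+1$, $m=\lfloor d/k\rfloor$ and $\gamma=\sqrt{84k\ell/d}\le1/2$. Take $M$ from Remark 2.1. Since $6\gamma^{-2}\ln M\le d/(2k)\le m$, Lemma 2.2 provides vectors $v_a\in\mathbb R^m$. With $\lambda=(1+\gamma)/(1-\gamma)\le e^{3\gamma}$, they satisfy
$$\max_{a\ne a'}\big(1-\langle v_a,v_{a'}\rangle\big)\le\lambda\min_{a\ne a'}\big(1-\langle v_a,v_{a'}\rangle\big).\tag{7}$$

Write $z=(z_1,\dots,z_k)\in(\mathbb R^m)^k\subset\mathbb R^d$, and draw a random chain. To level 1 attach the inequality $1-\langle v_{a_1},z_1\rangle\le0$. To level $t\ge2$ attach the $M$ inequalities
$$1-\langle v_{\pi_t(a)},z_t\rangle\le\lambda\big(1-\langle v_a,z_{t-1}\rangle\big),\qquad a\in[M].\tag{8}$$
Let $Z_i$ be the polyhedron defined by the levels of agent $i$ and the condition $z_k\in\operatorname{conv}\{v_a\}$. It depends only on the input of agent $i$.

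The point $z^*=(v_{a_1},\dots,v_{a_k})$ lies in $Z_1\cap Z_2$. Indeed, for $a=a_{t-1}$ both sides of (8) vanish at $z^*$. For every other $a$, (8) follows from (7).

Suppose that an $(N,b)$-protocol outputs $x\in Z_1$ and $y\in Z_2$. Let $Y_t$ be block $t$ of the output of the agent that does not own level $t$. Put $e_t=1-\langle v_{a_t},Y_t\rangle$ and $e_0=0$. The owner of level $t$ does not own level $t-1$. Applying (8) with $a=a_{t-1}$ to its output, or the initial inequality when $t=1$, gives
$$e_t\le\lambda e_{t-1}+\|x_t-y_t\|.$$
By induction and the Cauchy–Schwarz inequality,
$$e_k\le\lambda^{k-1}\sqrt k\,\|x-y\|.\tag{9}$$
On the other hand, $Y_k\in\mathbb B$ is computed after $k-1$ rounds. Lemma 2.3 gives $\mathbb Ee_k\ge1-\delta$.

Now take $C=Z_1/\sqrt k$, $Q=Z_2/\sqrt k$, $f=g=0$ and $T_i=S_i=A=B=I$. The common point $z^*/\sqrt k$ has norm one. By (9), the expected residual of any protocol on these random data is at least $(1-\delta)/(k\lambda^{k-1})$. Since $\lambda^{k-1}\le e^{3k\gamma}$ and $3\sqrt{84}<28$, (6) follows. ∎

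**Remark 4.1.** The same sets can be specified by the variational inequalities alone, using operators of the form $I-P_K$. They can also be specified by the fixed point problems alone, using projections onto half-spaces. If the outputs need not lie in $\Gamma_1,\Gamma_2$, then projecting them shows that the bound holds for $\operatorname{dist}(x,\Gamma_1)+\|x-y\|+\operatorname{dist}(y,\Gamma_2)$.

**Corollary 4.1.**

(i) *Formula (2) holds for every fixed $N\ge1$.*

(ii) *If $d\ge2$ and $e(N,d,b)\le\varepsilon$, then*
$$N+1\ge c_0\min\{\varepsilon^{-1},(d/\ln(db))^{1/3}\}.$$

(iii) *Assume the hypotheses of Theorem 4.2, and let $E$ be the right side of (6). Suppose that agent $i$ holds a convex function $h_i$, that $h_1+h_2$ has a minimizer in $\mathbb B$, and that the output is determined by the messages and the random string. The worst-case expected objective error is at least $E$ for $1$-Lipschitz functions, and at least $E^2/4$ for functions with $1$-Lipschitz gradient.*

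**Proof.** For (i), let $d\to\infty$ and then $\delta\to0$ in Theorems 4.1 and 4.2. If (ii) failed for a small $c_0$, then (6) with $\delta=1/4$ would give $e(N,d,b)\ge1/(2N+2)>\varepsilon$. For (iii), take $h_i=\operatorname{dist}(\cdot,\Gamma_i)$ or $h_i=\frac12\operatorname{dist}(\cdot,\Gamma_i)^2$, and let $x,y$ be the projections of the output onto $\Gamma_1,\Gamma_2$. The objective error is at least $\|x-y\|$ or $\|x-y\|^2/4$, respectively. ∎

Next, we determine the optimal linear rate.

**Theorem 4.3.** *Let $\kappa>1$, $N\ge1$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Agent $i$ holds a $1$-strongly convex function $h_i$ on $\mathbb R^d$ with $\kappa$-Lipschitz gradient. The minimizer $z^*$ of $h_1+h_2$ satisfies*
$$\|z^*\|^2+\|\nabla h_1(z^*)\|^2/\kappa\le1.$$
*Consider $(N,b)$-protocols whose output $z$ is determined by the messages and the random string.*

(i) *If $b\ge d\log_2(9N\rho^{-N})$, some deterministic protocol guarantees $\|z-z^*\|\le2\rho^N$.*

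(ii) *Let $0<r<\rho$ and $k=N+\lceil\sqrt\kappa\rceil$. If $d\ge336\,k\ln(32kb)/(\rho-r)^2$, then every protocol has an input with $(\mathbb E\|z-z^*\|^2)^{1/2}\ge r^N/2$.*

**Proof.** (i) Replace $P_{K_i}$ in (5) by $\operatorname{prox}_{h_i/\sqrt\kappa}$, and take $\eta=\rho^N/N$. By Lemma 2.4(i), the map $(z_j,w_j)\mapsto(z_{j+1},w_{j+1})$ is a $\rho$-contraction. With $u=\nabla h_1(z^*)/\sqrt\kappa$, its fixed point is $(z^*+u,z^*-u)$, which has norm at most $\sqrt2$. Hence $z=(z_N+w_N)/2$ has error at most $\rho^N+N\eta$. All vectors to be rounded lie in $4\mathbb B$, which has an $\eta$-net with at most $(9/\eta)^d$ points.

(ii) Put $\delta=1/8$, $\gamma=(\rho-r)/2$ and $m=\lfloor d/k\rfloor$. Take $M$ from Remark 2.1 and the vectors $v_a$ from Lemma 2.2. Define
$$\beta_t=\frac2{\kappa-1}\sum_{j=t}^kr^j,\qquad\beta_{k+1}=0,\qquad s_t=r^{t-1}-r^t-2\beta_t.$$
The function $\psi(r)=1-r-4r/((\kappa-1)(1-r))$ satisfies $\psi(\rho)=0$ and $\psi'\le-1$. Therefore
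$$s_t\ge r^{t-1}\psi(r)\ge2\gamma r^{t-1}.\tag{10}$$

Draw a random chain. Attach $\langle v_{a_1},z_1\rangle\ge r+\beta_1$ to level 1. To level $t\ge2$ attach
$$\langle v_a,z_{t-1}\rangle-\langle v_{\pi_t(a)},z_t\rangle\le s_t,\qquad a\in[M].\tag{11}$$
Let $Z_i\subset\mathbb R^d$ be defined by the levels of agent $i$, and put
$$h_i(z)=\tfrac12\|z\|^2+\tfrac{\kappa-1}2\operatorname{dist}(z,Z_i)^2.$$
These functions are $1$-strongly convex, with $\kappa$-Lipschitz gradients $z+(\kappa-1)(z-P_{Z_i}z)$.

We claim that $z^*=(r^tv_{a_t})_{t\le k}$ is the minimizer. Its projection onto the half-space (11) with $a=a_{t-1}$ has blocks $(r^{t-1}-\beta_t)v_{a_{t-1}}$ and $(r^t+\beta_t)v_{a_t}$. Both coefficients are positive, by (10). At this point, the left side of every other inequality in (11) is at most $\gamma(r^{t-1}+r^t)\le s_t$. The point is therefore the projection onto the whole of level $t$. Projection onto level 1 adds $\beta_1v_{a_1}$ to the first block.

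The levels of one agent involve disjoint blocks. Hence block $t$ of the two gradients at $z^*$ equals
$$\big(r^t-(\kappa-1)\beta_t\big)v_{a_t}\qquad\text{and}\qquad\big(r^t+(\kappa-1)\beta_{t+1}\big)v_{a_t}.$$
These vectors sum to zero, which proves the claim. Their common norm is at most $r^t(1+r)/(1-r)\le\sqrt\kappa\,r^t$, so $\|\nabla h_1(z^*)\|^2\le\kappa\|z^*\|^2$.

Let $z$ be the output of the protocol, and let $N<t\le k$. Let $r^tY$ be the projection of $z_t$ onto $r^t\mathbb B$. Both agents know $Y$ after $N\le t-1$ rounds. By Lemma 2.3,
$$\mathbb E\|z_t-z_t^*\|^2\ge r^{2t}\big(1-2\,\mathbb E\langle Y,v_{a_t}\rangle\big)\ge\tfrac34r^{2t}.$$
Since $r\le1-1/\sqrt\kappa$, summation over these $t$ gives
$$\mathbb E\|z-z^*\|^2\ge\tfrac34(1-e^{-2})\,r^{2N}\|z^*\|^2.$$
The norm of $z^*$ does not depend on the chain. Replace $h_i$ by $\sigma^2h_i(\cdot/\sigma)$, with $\sigma$ chosen so that the new minimizer has squared norm $1/2$. The required normalization then holds, and the mean squared error is at least $r^{2N}/4$. ∎

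The next theorem shows that the rate $1/N$ can be beaten when $N$ is large compared with $\sqrt d$. It combines the entropic barrier [4] with path following [17]. For an interior point protocol for linear programs, see [8].

**Theorem 4.4.** *For $0<\varepsilon\le1/2$, there are $N=O(\sqrt d\log(d/\varepsilon))$ and $b=O(d^2\log(d/\varepsilon))$ with $e(N,d,b)\le\varepsilon$.*

**Proof.** Put $\eta=\varepsilon/8$, $V=2d\ln(8/\eta)$, $\zeta=\eta^2/V$ and $K_i'=(K_i+\eta\mathbb B)\cap2\mathbb B$. By Lemma 2.4(ii), the function
$$G(u)=\ln\int_{K_1'}e^{\langle u,x\rangle}dx+\ln\int_{K_2'}e^{-\langle u,y\rangle}dy+\frac\zeta2\|u\|^2$$
is standard self-concordant. Let $m_i\in K_i'$ and $\Sigma_i$ be the means and covariances of the two normalized integrands. Then
$$\nabla G=m_1-m_2+\zeta u,\qquad\zeta I\preceq\nabla^2G=\Sigma_1+\Sigma_2+\zeta I\preceq9I.$$
One round makes both derivatives known to both agents.

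Both sets $K_i'$ contain $c+\eta\mathbb B$, where $c=Ax^*$. Restricting the integrals to the balls of radius $\eta/4$ centred at $c\pm\frac34\eta u/\|u\|$ gives
$$G(u)\ge G(0)-V+\eta\|u\|.\tag{12}$$
It suffices to find $u$ with $G(u)\le G(0)+1$ and $\|\nabla G(u)\|\le\eta$. Indeed, (12) then gives $\|m_1-m_2\|\le3\eta$, and each agent has a local solution whose image is within $2\eta$ of its mean.

Start with $u=0$ and $w=\nabla G(0)$. We maintain $\|\nabla G(u)-w\|_u^*\le0.02$. While $\nu=\|w\|_u^*\ge1/4$, put
$$w^+=\Big(1-\frac1{10\nu}\Big)w,\qquad u^+=u-\nabla^2G(u)^{-1}\big(\nabla G(u)-w^+\big).$$
The step has local norm at most $0.12$. Lemma 2.4(iii) restores the invariant, since $(0.12/0.88)^2<0.019$. It also gives
$$G(u^+)-G(u)\le-0.1\nu+0.02(\nu+0.1)+0.12^2<-\nu/100.$$
By (12), the successive values of $\nu$ satisfy $\sum\nu\le100V$. Initially $\|w\|\le4$, and $\|w\|\ge\sqrt\zeta/4$ while the loop runs. Hence $\sum1/\nu=O(\ln(1/\zeta))$. By the Cauchy–Schwarz inequality, the loop has $O(\sqrt{V\ln(1/\zeta)})$ steps.

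When the loop stops, $\|\nabla G(u)\|_u^*\le0.27$. By Lemma 2.4(iii), each further Newton step multiplies this quantity by at most $0.51$ and does not increase $G$. So $O(\ln(1/\eta))$ further steps suffice.

Finally, the transmitted quantities are bounded, the Hessians have spectrum in $[\zeta,9]$, and the inequalities used have room to spare. Entrywise errors of size $\zeta^{C_0}$ therefore do not affect the argument, and $O(\log(d/\varepsilon))$ bits per entry suffice. ∎

For two polyhedral versions of (1), we can determine the dependence on the dimension. The upper bounds use Clarkson's method [7]. In (ii) it is combined with an energy argument in the spirit of width reduction [5, 6].

**Theorem 4.5.** *Let $d\ge2$, $n\ge(C_0d)^{24}$ and $b=\lfloor n^{3/4}\rfloor$. Each agent holds at most $n$ constraints on $z\in\mathbb R^d$. The coefficients are rational, with numerators and denominators of absolute value at most $n^4$, and the joint system is feasible. Each agent must output a valid answer with probability at least $9/10$.*

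(i) *For linear inequalities, finding a feasible point requires at least $\lfloor d/2\rfloor$ rounds, and $d+1$ rounds suffice.*

(ii) *For constraints $|\langle g_j,z\rangle-\alpha_j|\le1$, finding a point with all $|\langle g_j,z\rangle-\alpha_j|\le2$ requires at least $\lfloor c_0(d/\ln n)^{1/3}\rfloor$ rounds, and $\lceil3d^{1/3}\rceil+1$ rounds suffice.*

**Proof.** *Lower bounds.* Let $M$ be the largest even integer not exceeding $n/(2d)$. For large $C_0$, (4) holds with $\delta=1/10$ and every $k\le d$. Suppose that $k-1$ rounds suffice, and let $z$ be the output of the agent that does not own level $k$.

For (i), take $k=\lfloor d/2\rfloor$ and the $M$ planar unit vectors
$$\pm\frac{(M^2-j^2,\ 2Mj)}{M^2+j^2},\qquad1\le j\le M/2.$$
They sum to zero and satisfy (7) with $\lambda=2M^2$. Form $Z_1,Z_2$ as in Theorem 4.2; these obey the stated size restrictions. If $z$ is feasible, then (9) with $x=y=z$ gives $\langle v_{a_k},z_k\rangle\ge1$. Thus $Y=P_{\mathbb B}z_k$ has $\mathbb E\langle Y,v_{a_k}\rangle\ge0.8$, contrary to Lemma 2.3.

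For (ii), we may assume that $k=\lfloor c_0(d/\ln n)^{1/3}\rfloor\ge1$. Apply Lemma 2.2 with $\gamma=1/(8k)$ and $m=\lceil384k^2\ln M\rceil$. Then $km\le d$ for small $c_0$. Attach to the levels the constraints
$$|\langle v_{a_1},z_1\rangle-1|\le2\gamma,\qquad|\langle v_{\pi_t(a)},z_t\rangle-\langle v_a,z_{t-1}\rangle|\le2\gamma\quad(a\in[M]).$$
Also require every coordinate of $z_k$ to have absolute value at most $m^{-1/2}$. The point $(v_{a_t})_{t\le k}$ is feasible, and scaling the variables by $\sqrt m$ makes the data rational. A valid answer has $\|z_k\|\le2$ and $\langle v_{a_k},z_k\rangle\ge1-4k\gamma=1/2$. Thus $Y=P_{\mathbb B}(z_k/2)$ has $\mathbb E\langle Y,v_{a_k}\rangle\ge0.9/4-0.1>\delta$, again a contradiction.

*Upper bounds.* In the first round, each agent sends the subfamily given by Lemma 2.4(iv). Before round $t+1$, the agents choose a common point $y_t$ satisfying all constraints sent so far. They then send every constraint violated by $y_t$, at most $\sqrt n$ each. All messages fit into $b$ bits when $C_0$ is large.

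For (i), choose $y_t$ of least norm. The least-norm solution $z^*$ of the full system is also the least-norm solution of a subsystem of at most $d$ inequalities. Since $\|y_t\|\le\|z^*\|$, either $y_t=z^*$ or $y_t$ violates a member of that subsystem not yet sent. Hence $y_{d+1}=z^*$.

For (ii), each agent also sends in the first round the nonzero weights of Lemma 2.4(v), rounded up to multiples of $1/d$, together with their constraints. Summing over both agents, define the seminorm
$$|h|_\omega^2=\sum_j\omega_j\langle g_j,h\rangle^2.$$
It dominates every $|\langle g_j,h\rangle|$, and the total weight is at most $4d$. Choose any admissible $y_1$, and let each later $y_t$ be an admissible point nearest to $y_1$ in this seminorm.

Put $\Delta_t=|y_{t+1}-y_t|_\omega$ and $J=\lceil3d^{1/3}\rceil$. The admissible sets decrease, so the projection inequality gives
$$\sum_{t\le J}\Delta_t^2\le|y_{J+1}-y_1|_\omega^2\le16d.$$
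Each constraint is violated by at most one $y_t$, and then by at most $\Delta_t$. If some $\Delta_t$ vanishes, $y_t$ is feasible. Otherwise, average $y_1,\dots,y_J$ with weights proportional to $1/\Delta_t$. By convexity and Hölder's inequality, this average violates each constraint by at most
$$\Big(\sum_{t\le J}\Delta_t^{-1}\Big)^{-1}\le4\sqrt d\,J^{-3/2}\le1.\qquad∎$$

**Remark 4.2.** A streaming algorithm with $p$ passes and $b$ bits of memory yields a protocol with $2p$ rounds. Half of each lower bound in Theorem 4.5 is therefore a lower bound on the number of passes.

One range is not settled here. Suppose that $\varepsilon\le d^{-1/2}$ is polynomially small and that $b$ is a sufficiently large polynomial in $d$. Corollary 4.1 and Theorem 4.4 place the number of rounds for the general problem (1) between $d^{1/3}$ and $d^{1/2}$, up to logarithmic factors. We do not determine the exponent in this range, nor in the transition $d^{-1/2}<\varepsilon<d^{-1/3}$.

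## 5. Numerical Example

We close with an example in which the residual of Algorithm 3.1 can be computed exactly.

**Example 5.1.** Let $H_1=H_2=H_3=C=Q=\mathbb R^2$, $A=B=I$ and $f=g=0$. Let $T_i$ and $S_i$ be the projections onto two lines meeting at $(1,0)$ at an angle $\varphi$. Take $\eta=0$.

The points $z_{N+1}$ and $w_{N+1}$ lie on the unit circle about $(1,0)$ and differ by a rotation through $2(N+1)\varphi$. The identity in the proof of Theorem 4.1 gives
$$\|\bar p-\bar q\|=\frac{|\sin((N+1)\varphi)|}{N+1}.$$
For $\varphi=\pi/20$ the values are as follows.

| $N$ | 1 | 4 | 9 | 14 | 29 |
|---|---|---|---|---|---|
| residual | 0.1545 | 0.1414 | 0.1000 | 0.0471 | 0.0333 |
| $1/(N+1)$ | 0.5000 | 0.2000 | 0.1000 | 0.0667 | 0.0333 |

The bound is attained at $N=9$ and $N=29$. Here an agent could do better by describing its line in one message. Theorem 4.2 shows that in high dimension there are polyhedra for which no such shortcut exists with messages of subexponential length.
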